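# A Short Proof of the Regret Bounds for Switching Linear Least Squares Prediction

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of the theorem of Kozat and Singer on predicting an individual sequence almost as well as the best piecewise linear regressor. The predictor spreads one unit of capital over regression vectors and chooses its outputs so that the total never grows. Following the capital along a single transition path bounds the regret against that path. The argument uses Hoeffding's lemma, one Gaussian integral, and one telescoping estimate. It needs no regret bound for a static algorithm, no mixture over transition paths, and no estimate from source coding. One explicit predictor, with cost per sample linear in the data length, meets both bounds of the theorem for all values of its parameters.**

***Index Terms*—Defensive forecasting, individual sequences, linear regression, regret, switching.**

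## I. Introduction

This paper concerns competitive prediction under the square-error loss. At each time a player sees a vector $y[t]$, announces a prediction $\hat x[t]$, and then sees the outcome $x[t]$. The data are bounded and follow no statistical model. The player's competitor reads all $n$ samples in advance, cuts them into $k+1$ segments, and fits a linear regressor to each. Kozat and Singer [1, Theorem 1] showed that a player who knows neither $n$ nor $k$ can keep the excess loss, or regret, logarithmic per segment. They gave two explicit bounds, in which the transition times cost about $(k+\epsilon)\ln n$ and $(1+\epsilon)k\ln(n/k)$, respectively.

Their proof has four layers. A static regression bound [2]–[4] is applied in each segment. The resulting $2^{n-1}$ predictors, one per transition path, are combined by the aggregating algorithm [5]. This mixture is shown to be computable on the transition diagram of Willems [6]. Finally, two path priors and their estimates are imported from Shamir and Merhav [7]. The two priors give two algorithms, one for each bound, and aggregating these would add a constant to the regret. György, Linder, and Lugosi [8] develop this method for general expert classes, and they point out that the analysis in [7] tacitly assumes $\epsilon<1$. Koolen and de Rooij [9] treat such priors as hidden Markov models.

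Other approaches shorten parts of the argument. One can add up regret bounds for individual intervals [10], [11]. This still requires a static algorithm, and it charges order $\ln n$, rather than $\ln(n/k)$, for a transition. The algorithms closest to ours are those of Markovich and Puchkin [12] and of Zhang, Zhao, and Sugiyama [13], who run fixed share [14] directly on a Gaussian prior. They use a constant switching rate, tuned to the horizon, and prove different guarantees.

Here the four layers are replaced by one invariant: a certain total capital never exceeds one. The loss is aggregated only once, so there is no static algorithm to analyze. The predictor is defined by its recursion, so there is no path mixture to normalize or to collapse. The switching rates are simple fractions whose products are bounded by telescoping.

Several ingredients are known, and we reprove them in full. Keeping exponentiated regret from growing by means of Hoeffding's lemma is Vovk's defensive forecasting argument [15]; see [16] for its use in regression. The Gaussian integral and the form of the prediction come from [2]. Following weight along one path is the method of Herbster and Warmuth [14], and reading switches as transfers of capital goes back at least to [17]. Rates that decay with time, or with the age of a segment, appear in [6], [7], and [9]. Our contribution is the combined argument, together with a transfer rule that joins these two kinds of rate. The rule gives both bounds for one algorithm and every $\epsilon>0$, with no added constant.

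Section II states and proves the theorem and describes the implementation. Section III applies the same proof to a finite class of algorithms. The lower bound of [1] is not treated.

## II. Switching Linear Regression

Let $|x[t]|\le A_x$ and $y[t]\in[-A_y,A_y]^p$ for all $t$. A transition path with $k$ transitions is a sequence of integers
$$1=t_0<t_1<\cdots<t_k<t_{k+1}=n+1.$$
Its $i$th segment is $S_i=\{t_{i-1},\ldots,t_i-1\}$, of length $n_i=t_i-t_{i-1}$. For $\delta>0$, the best regularized loss on this segment is
$$L_i=\min_{w\in\mathbb R^p}\Big\{\sum_{t\in S_i}(x[t]-w^Ty[t])^2+\delta\|w\|^2\Big\},$$
and the regret against the path is
$$R=\sum_{t=1}^n(x[t]-\hat x[t])^2-\sum_{i=1}^{k+1}L_i .$$
The quantity $R_w[n]$ of [1] is the maximum of $R$ over paths with $k$ transitions. All logarithms are natural.

***Theorem 1:*** Let $\delta>0$ and $\epsilon>0$. There is a sequential algorithm, depending only on $\delta$, $\epsilon$, and $A_x$ and using $O(p^2t)$ operations at time $t$, such that for all data as above, all $n$ and $k$, and every path with $k$ transitions,
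$$R\le pA_x^2(k+1)\ln\Big(1+\frac{A_y^2n}{(k+1)\delta}\Big)+2A_x^2\,C. \tag{1}$$
This holds with
$$C=C_1=(k+\epsilon)\ln n+k\ln\frac1\epsilon$$
and, when $k\ge1$, also with
$$C=C_2=k(1+\epsilon)\ln\frac nk+(k+1)\ln\frac{1+\epsilon}{\epsilon}+\ln\epsilon .$$

Comparing term by term, we obtain the two bounds of [1, Theorem 1]:
$$R_w[n]\le pA_x^2(k+1)\ln\Big(1+\frac{A_y^2n}{\delta}\Big)+2A_x^2\Big[(k+\epsilon)\ln n+\ln(1+\epsilon)+k\ln\frac1\epsilon\Big],$$
$$R_w[n]\le pA_x^2(k+1)\ln\Big(1+\frac{A_y^2n}{k\delta}\Big)+2A_x^2\Big[\big((k+1)\epsilon+k\big)\ln\frac nk+(k+1)\ln\frac{1+\epsilon}\epsilon+\ln\epsilon\Big].$$
In the statement in [1], the fraction bar in the first logarithm of each bound extends under the $1$. We use the intended form, which appears in the proof there [1, (8)]. With the longer bar the bounds would be negative for large $\delta$, although $R\ge0$ when $x\equiv0$.

*Proof of Theorem 1:* Dividing $x$, $\hat x$, and $w$ by $A_x$ divides $R$ by $A_x^2$, so assume $A_x=1$.

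*The algorithm.* We keep accounts $a_1,a_2,\ldots$ and $b_2,b_3,\ldots$. An account is a finite measure on $\mathbb R^p$, regarded as capital placed on regression vectors. An account with index $t$ is opened at time $t$ and receives deposits only then. Every deposit is spread according to the Gaussian law $\gamma=N(0,\delta^{-1}I)$. Account $a_1$ receives one unit.

At the start of each time $t\ge2$, the accounts with index $s<t$ make the following payments, in order. An account that pays a fraction $f$ is multiplied by $1-f$.

(i) Each $a_s$ other than $a_1$ pays the fraction $1/t$ to $b_t$.

(ii) Each $a_s$ pays the fraction $\epsilon/(t+\epsilon)$ of what it has left to $a_t$. Each $b_s$ pays the fraction $\epsilon/(t-s+\epsilon)$ to $b_t$.

Let $\mu$ be the sum of all open accounts, and put
$$Q(x)=\int e^{-(x-w^Ty[t])^2/2}\,d\mu(w).$$
The prediction $\hat x[t]$ is the point of $[-1,1]$ nearest to $\frac12\ln\big(Q(1)/Q(-1)\big)$. Once $x[t]$ is seen, the capital on each $w$, in every account, is multiplied by
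$$\exp\Big\{\tfrac12(x[t]-\hat x[t])^2-\tfrac12(x[t]-w^Ty[t])^2\Big\}. \tag{2}$$
Each account remains a multiple of a Gaussian law, so time $t$ costs $O(p^2t)$ operations. The formulas are in Section II-A.

*Step 1: The total capital never exceeds one.* Payments preserve the total, so consider the update (2). Write $g=\hat x[t]$ and $u=w^Ty[t]-g$. If the outcome is $x$, the new total is
$$F(x)=e^{(x-g)^2/2}Q(x)=\int e^{u(x-g)-u^2/2}\,d\mu(w).$$
Let $X$ be the random variable with values $\pm1$ and mean $g$. Since $F(1)/F(-1)=e^{-2g}Q(1)/Q(-1)$, our choice of $g$ ensures that either $F(1)=F(-1)$, or $X$ is concentrated at the endpoint where $F$ is larger. As $F$ is convex,
$$F(x[t])\le\max\{F(1),F(-1)\}=E\,F(X)\le\mu(\mathbb R^p).$$
The last inequality is Hoeffding's lemma, $E\,e^{u(X-g)}\le e^{u^2/2}$. (The logarithm of the left side vanishes with its derivative at $u=0$. Its second derivative is the variance of a $\pm1$-valued variable, so it is at most one.)

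*Step 2: Following the capital along a path.* Fix a path. A *route* chooses, for each segment $S_i$, an account opened at time $t_{i-1}$. At each time $t=2,\ldots,n$, record the fraction of the current account that follows the route. This is the fraction paid to the next account if $t$ is a transition, and the fraction kept otherwise. Let $P$ be the product of these fractions.

Apart from payments, a deposit made at time $t_{i-1}$ is multiplied during $S_i$ by
$$\begin{aligned}G_i&=\int\exp\Big\{\tfrac12\sum_{t\in S_i}\big[(x[t]-\hat x[t])^2-(x[t]-w^Ty[t])^2\big]\Big\}\,d\gamma(w)\\&=\exp\Big\{\tfrac12\sum_{t\in S_i}(x[t]-\hat x[t])^2-\tfrac12L_i\Big\}\det\Big(I+\frac1\delta\sum_{t\in S_i}y[t]y[t]^T\Big)^{-1/2},\end{aligned}$$
where we completed the square in $w$. Deposits from accounts off the route only add capital. The last account of the route therefore holds at least $P\prod_iG_i$ after time $n$, and Step 1 gives
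$$P\prod_{i=1}^{k+1}G_i\le1. \tag{3}$$
By the arithmetic–geometric mean (AM–GM) inequality for the eigenvalues, the determinant is at most $(1+A_y^2n_i/\delta)^p$. Taking logarithms in (3) and using concavity,
$$R\le p\sum_{i=1}^{k+1}\ln\Big(1+\frac{A_y^2n_i}\delta\Big)+2\ln\frac1P\le p(k+1)\ln\Big(1+\frac{A_y^2n}{(k+1)\delta}\Big)+2\ln\frac1P .$$
It remains to find a route with $P\ge e^{-C_1}$ and a route with $P\ge e^{-C_2}$.

*Step 3: Two routes.* In rule (ii), an account keeps $j/(j+\epsilon)$ and pays $\epsilon/j$ times that amount, where $j=t$ or $j=t-s$. For $j\ge2$ we have $1+\epsilon/j\le e^{\epsilon/j}\le(j/(j-1))^\epsilon$, so
$$\prod_{j=2}^m\frac j{j+\epsilon}\ge m^{-\epsilon}\qquad(m\ge1). \tag{4}$$

Take first the route $a_{t_0},a_{t_1},\ldots,a_{t_k}$. If $k\ge1$, rule (i) contributes $\prod_{t=t_1+1}^n(1-1/t)=t_1/n$, and hence
$$P=\frac{t_1}n\prod_{i=1}^k\frac\epsilon{t_i}\prod_{t=2}^n\frac t{t+\epsilon}\ge\Big(\frac\epsilon n\Big)^kn^{-\epsilon}=e^{-C_1}. \tag{5}$$
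If $k=0$, only the last product is present and the same bound holds. For $k=1$ we have $C_1\le C_2$, so this route settles both cases.

For $k\ge2$, take the route $a_{t_0},a_{t_1},b_{t_2},\ldots,b_{t_k}$. Put $m=t_2-1$ and $\alpha=\epsilon/(1+\epsilon)$. By (5) with one transition, the times up to $m$ contribute at least $\epsilon m^{-1-\epsilon}$. Time $t_2$ contributes $1/t_2$. For $3\le i\le k$, staying through $S_i$ and then moving on contributes
$$\frac\epsilon{n_i}\prod_{j=1}^{n_i}\frac j{j+\epsilon}\ge\alpha\,n_i^{-1-\epsilon},$$
by (4). Likewise, staying through $S_{k+1}$ contributes at least $n_{k+1}^{-\epsilon}/(1+\epsilon)$. Since $\epsilon\ge4\alpha^2$ and $m\le t_2$,
$$P\ge\frac{\alpha^k}{1+\epsilon}\Big(\frac{t_2}2\cdot\frac{t_2}2\cdot n_3\cdots n_k\Big)^{-1}\big(m\cdot n_3\cdots n_{k+1}\big)^{-\epsilon}.$$
Each parenthesis is a product of $k$ numbers, with sum $t_k\le n$ in the first and $n$ in the second. By AM–GM each is at most $(n/k)^k$. Thus
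$$P\ge\frac{\alpha^k}{1+\epsilon}\Big(\frac kn\Big)^{k(1+\epsilon)}=e^{-C_2}.\qquad\blacksquare$$

### A. Algorithmic Description

We keep the normalization $A_x=1$. Accounts $a_s$ and $b_s$ are multiples of the same law $N(w_s,\Sigma_s)$. In this subsection $a_s$ and $b_s$ denote their total masses, with $a_1=1$ and $b_1=0$ initially. At time $t$, with $y=y[t]$, the algorithm does the following.

1. Set $w_t=0$ and $\Sigma_t=\delta^{-1}I$. If $t\ge2$, apply rules (i) and (ii) to the masses.
2. For $s\le t$, put $v_s=1+y^T\Sigma_sy$ and
$$q_s(x)=v_s^{-1/2}\exp\{-(x-w_s^Ty)^2/(2v_s)\}.$$
This is the integral of $e^{-(x-w^Ty)^2/2}$ against $N(w_s,\Sigma_s)$.
3. With $Q(x)=\sum_{s\le t}(a_s+b_s)q_s(x)$, output $\frac12\ln(Q(1)/Q(-1))$ clipped to $[-1,1]$.
4. On seeing $x[t]$, multiply each $a_s$ and $b_s$ by $e^{(x[t]-\hat x[t])^2/2}q_s(x[t])$. Then update
$$w_s\leftarrow w_s+\frac{x[t]-w_s^Ty}{v_s}\,\Sigma_sy,\qquad\Sigma_s\leftarrow\Sigma_s-\frac{(\Sigma_sy)(\Sigma_sy)^T}{v_s}.$$

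The last line is the recursive least squares update, obtained by multiplying the Gaussian density by (2) and completing the square. Each index $s$ takes $O(p^2)$ operations. Neither $n$, $k$, nor $A_y$ is used.

## III. Switching Among Finitely Many Filters

Suppose now that $M$ algorithms supply real predictions $\hat x_1[t],\ldots,\hat x_M[t]$, and that the competitor uses the best of them in each segment. The following statement contains [1, Theorem 3].

***Theorem 2:*** Let $\epsilon>0$ and $|x[t]|\le A_x$. There is a sequential algorithm, using $O(Mt)$ operations at time $t$, such that for all $n$, $k$, and paths with $k$ transitions,
$$\sum_{t=1}^n(x[t]-\hat x[t])^2-\sum_{i=1}^{k+1}\min_j\sum_{t\in S_i}(x[t]-\hat x_j[t])^2\le2A_x^2\big[(k+1)\ln M+C\big],$$
with $C=C_1$ and, when $k\ge1$, also with $C=C_2$.

*Proof of Theorem 2:* Scale to $A_x=1$. In the algorithm, replace $\gamma$ by the uniform law on $\{1,\ldots,M\}$ and $w^Ty[t]$ by $\hat x_j[t]$. Steps 1 and 3 and inequality (3) are unchanged. Now $G_i$ is an average of $M$ positive terms, so it is at least $1/M$ times the largest. Substitute this in (3) and take logarithms. ∎

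## IV. Conclusion

Both upper bounds of Kozat and Singer for switching linear regression follow from inequality (3), which says that the capital following one route cannot exceed the initial unit. The gains $G_i$ give the cost of learning the regressors, and the fraction $P$ gives the cost of locating the transitions. Two routes through the same accounts yield the two bounds, so a single predictor satisfies both.
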